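# The Many-Agent CEO Problem under Strong Gaussian Noise and Infinitely Divisible Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CEO problem, agents separately compress noisy observations of a common source. For a non-Gaussian source in Gaussian noise of variance $\sigma^2$, the known explicit bounds on the many-agent sum rate differ by a term proportional to $\sigma^2$. This paper determines the coefficient of $\sigma^2$ as $\sigma\to\infty$, when the number of agents grows faster than $\sigma^2$. The result covers every finite-variance source and a class of distortion measures that includes squared error and Hamming distortion. The coefficient is half the least average Fisher information of an infinitely divisible natural exponential family that meets the distortion target, with time sharing allowed. The number of agents limits the size of the jumps of this family. For bounded sources, squared error and unlimited agents, the formula has relative error $O(\sigma^{-2}\log\sigma)$, uniformly in the distortion. As applications, Gaussian test channels are shown to be first-order optimal when both tails of the source are heavy. Under squared error they are suboptimal at every distortion for the exponential source, and lose an unbounded factor for sparse binary sources.

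## I. Introduction and Motivation

The CEO problem [2] measures the cost of compressing observations separately. A memoryless source $X$ is seen by $M$ agents through
$$Y_i=X+W_i,\qquad i=1,\dots,M,\tag{1}$$
where the $W_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $X$. Each agent encodes a block of its observations, and a central decoder reconstructs the source. Let $R_M(D)$ be the least sum rate that attains distortion $D$, and let $R_\infty(D)=\inf_M R_M(D)$.

Infinitely many cooperating agents would need only the rate-distortion function $R_X(D)$. The difference $L(D)=R_\infty(D)-R_X(D)$ is the *rate loss*. For squared error, sufficiently regular sources and $D<1/J(X)$, the lower bound of Eswaran and Gastpar [4] and the upper bound of Atalik, Köse and Gastpar [1] read
$$\frac{\sigma^2}{2}\Big(\frac1D-J(X)\Big)-\frac12\log\frac{\sigma_X^2}{N(X)}\le L(D)\le\frac{\sigma^2}{2}\Big(\frac1D-\frac1{\sigma_X^2}\Big)+\frac12\log\frac{\sigma_X^2}{N(X)}.\tag{2}$$
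Here $\sigma_X^2$, $N(X)$ and $J(X)$ are the variance, entropy power and Fisher information of $X$. The loss matters most when the noise is strong. In that regime the two sides of (2) have different leading terms unless $X$ is Gaussian. For discrete, uniform and exponential sources, the lower bound is unavailable.

This paper finds the leading term. The answer involves natural exponential families, which [1] studies as a separate extension of the Gaussian observation model. They turn out to be present in (1) itself.

Suppose that each agent reports an event with a small probability proportional to $e^{\theta Y_i}$. The decoder then receives a Poisson count with mean proportional to $e^{\theta X}$. Each unit of Fisher information obtained in this way costs about $\sigma^2/2$ nats, just as it does with Gaussian test channels. Unlike those channels, the counts let the Fisher information depend on the value of the source. We prove that nothing beyond these two mechanisms helps to first order.

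### A. Contributions

- For finite-variance sources and the distortion measures of Section I-D, we determine $\lim R_M(D)/\sigma^2$ when $\sigma\to\infty$, $M/\sigma^2\to\infty$ and $\sigma^{-2}\log M$ has a limit in $[0,\infty]$ (Theorem 1). The converse covers all block codes.
- For bounded sources and squared error, we bound $R_\infty(D)$ and $L(D)$ at every noise level. The ratio of the bounds tends to one as $\sigma\to\infty$, uniformly over distortions and over sources on a given interval (Theorem 2).
- We compare the limit with Gaussian test channels for several classes of sources. A first-order gain is often possible, but it always requires a number of agents exponential in $\sigma^2$.

The limit is given by a variational formula, which we do not reduce to closed form in general. We also do not determine $R_\infty(D)$ exactly at a fixed noise level.

### B. Related Work

For discrete sources, Berger, Zhang and Viswanathan [2] found the exponent with which the error probability decays at large sum rates. The quadratic Gaussian problem was posed in [6] and solved by Oohama [3]. High-rate decay laws for other models appear in [8], [9], and logarithmic loss is solved in [10]. For non-Gaussian sources in (1), the closest results are the bounds of [1], [4], [5]; see also the survey [7].

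Several of our tools are known. We use the Berger–Tung coding theorem [11]. The reduction to single letters in Lemma 3 goes back to [2] and is contained in the outer bound of Wagner and Anantharam [12]. Barnes and Özgür [13] bound the Fisher information of a processed Gaussian sample by $2/\sigma^2$ times a mutual information. Their inequality gives the cost of Fisher information, but not the class of channels that the agents can produce.

Infinitely divisible limits of statistical experiments are classical [14], [15]. Reporting only extreme observations is the idea behind censoring sensors [16]. Our threshold on $M$ is that of the random energy model [17]. Finally, (17) below uses the pairing of conditional-moment identities with a maximum entropy argument found in [1].

### C. Outline

- Section II gives the limit theorem.
- Section III gives the bounds at a fixed noise level.
- Section IV applies them to particular sources.
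- The appendices prove the supporting lemmas.

### D. Notation

Logarithms are natural. The $\mathcal N(0,t)$ density is $\phi_t$, and $\mathsf{Ent}(\xi)=\mathsf E[\xi\log\xi]-\mathsf E\xi\log\mathsf E\xi$. The source is nonconstant and has finite variance. The distortion measure $d\ge0$ is one of the following:

- $d(x,\hat x)=|x-\hat x|^r$ with $0<r\le2$;
- a bounded measurable function with a finite reconstruction alphabet.

For an observation $Z$, put $\mathsf D(Z)=\inf_g\mathsf E\,d(X,g(Z))$. Distortion targets satisfy $D>\mathsf D(X)$.

*Test channels* produce $\mathbf U=(U_1,\dots,U_M)$, with $U_i$ drawn from $Y_i$ using independent randomness. By [11], every distortion above $\mathsf D(\mathbf U)$ is achievable with sum rate $\sum_iI(Y_i;U_i)$. The finite-alphabet theorem extends to our setting by quantizing first the $U_i$ and then the $Y_i$.

### E. The Case of Gaussian Inputs

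For Gaussian $X$, squared error and $D<\sigma_X^2$, Oohama's formula [3] is
$$R_\infty(D)=\frac12\log\frac{\sigma_X^2}{D}+\frac{\sigma^2}{2}\Big(\frac1D-\frac1{\sigma_X^2}\Big).$$
It is approached by the *Gaussian test channels* $U_i=Y_i+\mathcal N(0,\tau_i)$. For any source, these amount to one Gaussian observation of $X$ with inverse noise variance $s=\sum_i(\sigma^2+\tau_i)^{-1}$. Even with binning, their Berger–Tung sum rate is at least
$$\sum_iI(Y_i;U_i|X)=\frac12\sum_i\log\Big(1+\frac{\sigma^2}{\tau_i}\Big)\ge\frac{\sigma^2s}{2}.\tag{3}$$

## II. Main Results

For a finite measure $\Lambda$ on $\mathbb R$, define
$$A_\Lambda(x)=\int\frac{e^{\theta x}-1-\theta x}{\theta^2}\Lambda(d\theta),\qquad j_\Lambda(x)=\int e^{\theta x}\Lambda(d\theta),\qquad \mathsf F(\Lambda)=\mathsf E\,j_\Lambda(X).$$
Integrands at $\theta=0$ are defined by continuity. By Kolmogorov's representation, $A_\Lambda$ is the cumulant generating function of a centered infinitely divisible law $p_\Lambda$. Let $Z_\Lambda$ be the output of the natural exponential family
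$$Z_\Lambda\mid X=x\ \sim\ e^{xz-A_\Lambda(x)}p_\Lambda(dz),\tag{4}$$
which is defined whenever $j_\Lambda(x)<\infty$. Its Fisher information at $x$ is $A_\Lambda''(x)=j_\Lambda(x)$.

The sum of conditionally independent outputs for $\Lambda$ and $\Lambda'$ is a sufficient statistic, and is an output for $\Lambda+\Lambda'$. Hence a finitely supported $\Lambda=\sum_lw_l\delta_{\theta_l}$ is equivalent to one observation per atom:

- an atom $w\delta_0$ gives $\mathcal N(wX,w)$;
- an atom $w\delta_\theta$ with $\theta\neq0$ gives a Poisson count of mean $w\theta^{-2}e^{\theta X}$.

For $b\in[0,\infty]$, define
$$\rho_b(D)=\inf\Big\{\sum_k\pi_k\mathsf F(\Lambda_k):\ \sum_k\pi_k\mathsf D(Z_{\Lambda_k})\le D\Big\}.\tag{5}$$
The infimum is over finite probability vectors $(\pi_k)$ and finitely supported measures $\Lambda_k$ on $\{|\theta|\le b\}$. Write $\rho=\rho_\infty$.

Each $\rho_b$ is convex and nonincreasing. It is finite for $D>\mathsf D(X)$, as a large atom at zero shows, and is therefore continuous there. By (3), Gaussian test channels need sum rate at least $\sigma^2\rho_0(D)/2$, even with optimal decoding and time sharing. Translating the source and the distortion measure only rescales the weights $w_l$, so we may center $X$ when convenient.

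The first lemma shows that the agents can produce these families.

**Lemma 1 (Synthesis of an Exponential Family).** *Let $\Lambda=\sum_{l=1}^kw_l\delta_{\theta_l}$, with $\mathsf E|X|e^{\theta_lX}<\infty$ for all $l$. Suppose that either*

1. *$\sigma$ is fixed and $M\to\infty$; or*
2. *$\sigma\to\infty$, $M/\sigma^2\to\infty$, and $\liminf2\sigma^{-2}\log M>\theta_l^2$ for every nonzero $\theta_l$.*

*Then there are test channels with $\limsup\mathsf D(\mathbf U)\le\mathsf D(Z_\Lambda)$ and*
$$\sum_iI(Y_i;U_i)\le(1+o(1))\Big(\frac{\sigma^2}{2}\mathsf F(\Lambda)+\mathsf C(\Lambda)\Big),\qquad \mathsf C(\Lambda)=\sum_lw_l\frac{\mathsf{Ent}(e^{\theta_lX})}{\theta_l^2}.\tag{6}$$
*The last fraction is read as $\sigma_X^2/2$ when $\theta_l=0$.*

*Proof.* Assign $m=\lfloor M/k\rfloor$ agents to each atom.

For $w\delta_0$, use $U_i=Y_i+\mathcal N(0,m/w-\sigma^2)$. The group average is $X+\mathcal N(0,1/w)$. The total rate of the group is at most $\frac w2(\sigma^2+\sigma_X^2)/(1-w\sigma^2/m)$.

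For $w\delta_\theta$ with $\theta\ne0$, let $U_i$ be Poisson with mean
$$\lambda_i=\frac{w}{m\theta^2}\,e^{\theta Y_i-\theta^2\sigma^2/2}.$$
Comparison with a Poisson law of mean $\mathsf E\lambda_i$ gives $I(Y_i;U_i)\le\mathsf{Ent}(\lambda_i)$. The variable $\xi_i=e^{\theta W_i-\theta^2\sigma^2/2}$ is independent of $X$, has mean one, and satisfies $\mathsf{Ent}(\xi_i)=\theta^2\sigma^2/2$. Therefore
$$m\,\mathsf{Ent}(\lambda_i)=\frac{\sigma^2}{2}\,w\,\mathsf Ee^{\theta X}+\frac{w}{\theta^2}\mathsf{Ent}(e^{\theta X}),$$
which proves (6).

Given $X$ and the noises, the group total is Poisson with mean $w\theta^{-2}e^{\theta X}\bar\xi$, where $\bar\xi$ is the average of the $\xi_i$. In case 1, $\bar\xi\to1$ in probability by the law of large numbers.

In case 2, discard the terms exceeding $B=e^{(\theta^2+\epsilon)\sigma^2/2}$, where $\epsilon>0$ is small enough that $B/m\to0$. Under the law tilted by $\xi_i$, we have $\log\xi_i\sim\mathcal N(\theta^2\sigma^2/2,\theta^2\sigma^2)$, so the discarded mean tends to zero. The remaining average has variance at most $B/m$. Again $\bar\xi\to1$.

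Thus the joint law of $X$ and the group statistics converges in total variation to the law prescribed by $\Lambda$. The truncation bound (15) gives the claim about distortion. ∎

The second lemma shows that weak agents cannot produce anything better.

**Lemma 2 (Limits of Weak Agents).** *Let $\sigma\to\infty$ along a sequence, with $M$ finite and $\limsup2\sigma^{-2}\log M\le b^2$. Suppose that finite-valued test channels satisfy*
$$\frac{2}{\sigma^2}\sum_iI(Y_i;U_i|X)\to F^*<\infty,\qquad\mathsf D(\mathbf U)\to D^*.$$
*Then for every $\epsilon>0$ there is a finitely supported $\Lambda$ on $\{|\theta|\le b\}$ with $\mathsf F(\Lambda)\le F^*$ and $\mathsf D(Z_\Lambda)\le D^*+\epsilon$.*

*Proof.* See Appendix C. ∎

**Lemma 3 (Reduction to Single Letters).** *Let $M$ be finite. Let $\chi$ be convex, nonincreasing and finite on $(\mathsf D(X),\infty)$. Suppose that $\sum_iI(Y_i;U_i|X)\ge\chi(\mathsf D(\mathbf U))$ for all finite-valued test channels. Then $R_M(D)\ge R_X(D)+\chi(D)$.*

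*Proof.* See Appendix A. ∎

Together, the three lemmas determine the leading term of the sum rate.

**Theorem 1.** *Let $X$ have finite variance, let $d$ be as in Section I-D, and fix $D>\mathsf D(X)$. Suppose that*
$$\sigma\to\infty,\qquad \frac{M}{\sigma^2}\to\infty,\qquad\frac{2\log M}{\sigma^2}\to b^2\in[0,\infty],$$
*where $M=\infty$ is allowed. Then*
$$\lim\frac{R_M(D)}{\sigma^2}=\frac{\rho_b(D)}{2}.\tag{7}$$

*Proof.* Take a measure admissible in (5) with $\mathsf F(\Lambda)<\infty$. By Lemma 7 in Appendix B, we may assume that its nonzero atoms satisfy $|\theta|<b$ and $\mathsf E|X|e^{\theta X}<\infty$. This does not increase $\mathsf F$ and changes the distortion arbitrarily little. Lemma 1 and time sharing give $\limsup2R_M(D)/\sigma^2\le\rho_b(D')$ for all $D'\in(\mathsf D(X),D)$. Let $D'\uparrow D$.

For the converse, let $-\lambda\le0$ be a subgradient of $\rho_b$ at $D$. Every admissible $\Lambda$ satisfies
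$$\mathsf F(\Lambda)+\lambda\mathsf D(Z_\Lambda)\ge\rho_b(D)+\lambda D.$$
Define
$$\Phi_\sigma=\inf\Big\{\frac2{\sigma^2}\sum_iI(Y_i;U_i|X)+\lambda\mathsf D(\mathbf U)\Big\},$$
where the infimum is over finite-valued test channels for finitely many, and at most $M$, agents. Constant outputs show that $\Phi_\sigma$ is bounded. Lemma 2, applied to near-minimizers along subsequences, gives $\liminf\Phi_\sigma\ge\rho_b(D)+\lambda D$. Lemma 3 with $\chi(u)=\frac{\sigma^2}{2}(\Phi_\sigma-\lambda u)$ gives $2R_M(D)/\sigma^2\ge\Phi_\sigma-\lambda D$. ∎

**Remark 1.** Since $\sigma^2/M\to0$, the rate needed by cooperating agents stays bounded. Hence (7) also holds for the rate loss. When $\log M=o(\sigma^2)$, the limit is $\rho_0(D)/2$, which Gaussian test channels attain.

**Remark 2.** For squared error and non-Gaussian $X$, the conditional mean in Gaussian noise strictly improves on the best linear estimator [18]. Therefore $\rho(D)\le\rho_0(D)<1/D-1/\sigma_X^2$ for $0<D<\sigma_X^2$. The upper bound in (2) is thus first-order tight only for Gaussian sources.

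## III. Further Bounds at a Fixed Noise Level

In this section $d$ is squared error and $|X|\le K$. The limiting argument can then be replaced by a comparison that holds for each agent separately.

Consider one finite-valued test channel, and write $f_u(y)=\mathsf P(U=u|Y=y)$. Symbols of probability zero are omitted. For $0<t<\sigma^2$, put
$$q_u=f_u*\phi_{\sigma^2-t},\qquad G_t=\sum_u\frac{(q_u')^2}{q_u}.$$
Thus $G_t$ is the Fisher information that $U$ carries about a partially noised source $X+\mathcal N(0,t)$.

**Lemma 4 (De Bruijn Representation).** *We have $G_t\le(\sigma^2-t)^{-1}$. For every $x\in\mathbb R$, the function $t\mapsto(G_t*\phi_t)(x)$ is nondecreasing, and*
$$I(Y;U|X=x)=\frac12\int_0^{\sigma^2}(G_t*\phi_t)(x)\,dt.\tag{8}$$

*Proof.* See Appendix A. ∎

**Lemma 5 (Domination of One Agent).** *Suppose that*
$$\kappa(t):=e^{-K^2/t}-\frac{K^2}{\sigma^2-t}>0.$$
*Then there is a measure $\Lambda$, with all exponential moments finite, such that*

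1. *$j_\Lambda\le(G_t*\phi_t)/\kappa(t)$ on $[-K,K]$;*
2. *$\mathsf{mmse}(X|Z_\Lambda)\le\mathsf{mmse}(X|U)$ for every law of $X$ on $[-K,K]$.*

*Proof.* Let $\Lambda_t$ be the image of $G_t(y)\phi_t(y)\,dy$ under $y\mapsto y/t$, and set $\Lambda=\kappa(t)^{-1}e^{-K^2/2t}\Lambda_t$. The identity
$$\phi_t(y-x)=e^{-x^2/2t}e^{xy/t}\phi_t(y)\tag{9}$$
gives $j_{\Lambda_t}(x)=e^{x^2/2t}(G_t*\phi_t)(x)$. This proves the first claim.

Now fix a law of $X$ on $[-K,K]$. For smooth $g$,
$$\mathsf{Cov}(X,g(X))=\int_{-K}^Kg'(x)\omega(x)\,dx,\qquad\omega(x)=\mathsf E[(X-\mathsf EX)\mathbf 1\{X>x\}]\ge0.$$
Define
$$a(\theta)=\int e^{\theta x}\omega(x)\,dx,\qquad m(\theta)=\mathsf Ee^{\theta X},\qquad\Gamma(\Lambda)=\int\frac{a^2}{m}\,d\Lambda.$$
We compare the variances of the two conditional means with $\Gamma$.

*The agent.* Put $p_u=q_u*\phi_t$, so that $p_u(x)=\mathsf P(U=u|X=x)$. By (9),
$$|\mathsf{Cov}(X,p_u(X))|\le\int|q_u'(y)|\,a(y/t)\phi_t(y)\,dy,$$
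$$\mathsf Ep_u(X)\ge e^{-K^2/2t}\int q_u(y)\,m(y/t)\phi_t(y)\,dy.$$
The Cauchy–Schwarz inequality yields
$$\mathsf{Var}(\mathsf E[X|U])=\sum_u\frac{\mathsf{Cov}(X,p_u(X))^2}{\mathsf Ep_u(X)}\le e^{K^2/2t}\Gamma(\Lambda_t)=\kappa(t)e^{K^2/t}\Gamma(\Lambda).\tag{10}$$

*The exponential family.* We claim that
$$\mathsf{Var}(\mathsf E[X|Z_\Lambda])\ge\frac{\Gamma(\Lambda)}{1+K^2\max_{[-K,K]}j_\Lambda}.\tag{11}$$
First consider a finitely supported measure $\sum_lw_l\delta_{\theta_l}$, with one output $Z_l$ of (4) per atom. Then
$$\mathsf E[Z_l|X]=w_l\frac{e^{\theta_lX}-1}{\theta_l},\qquad\mathsf{Var}(Z_l|X)=w_le^{\theta_lX}.$$
The statistic $S=\sum_lZ_l\,a(\theta_l)/m(\theta_l)$ satisfies $\mathsf{Cov}(X,S)=\mathsf E\,\mathsf{Var}(S|X)=\Gamma$. By Cauchy–Schwarz,
$$\mathsf{Var}(\mathsf E[S|X])\le\Gamma\sum_lw_l\frac{\mathsf{Var}(e^{\theta_lX})}{\theta_l^2\,m(\theta_l)}.$$
A variable in $[c_1,c_2]\subset(0,\infty)$ with mean $m$ has variance at most $(c_2-m)(m-c_1)\le m(\sqrt{c_2}-\sqrt{c_1})^2$. The last fraction is therefore at most
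$$\frac{2(\cosh\theta_lK-1)}{\theta_l^2}=\int_{-K}^K(K-|x|)e^{\theta_lx}\,dx.$$
Hence $\mathsf{Var}(S)\le\Gamma\,(1+K^2\max j_\Lambda)$. Linear estimation of $X$ from $S$ gives (11).

For the measure constructed above, take discretizations along which $\Gamma$ converges and $j_\Lambda$ converges uniformly on $[-K,K]$. Lemma 6 in Appendix B passes (11) to the limit.

Finally, Lemma 4 and the first claim give
$$1+K^2\max j_\Lambda\le1+\frac{K^2}{\kappa(t)(\sigma^2-t)}=\frac{e^{-K^2/t}}{\kappa(t)}.$$
Comparing (10) with (11) proves the second claim. ∎

The measure in Lemma 5 does not depend on the law of $X$. This lets us replace the agents one at a time.

**Theorem 2.** *Let $|X|\le K$ and let $d$ be squared error. For every $\sigma>0$ and $0<D<\sigma_X^2$,*
$$\frac{\rho(D)}{2}\Big(\sigma^2-2K^2-2K^2\log^+\frac{\sigma^2}{K^2}\Big)\le L(D)\le R_\infty(D)\le\frac{\rho(D)}{2}\big(\sigma^2+K^2\big).\tag{12}$$

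*Proof.* Let $\psi(\theta)=\log\mathsf Ee^{\theta X}$. Then
$$\mathsf{Ent}(e^{\theta X})=\mathsf Ee^{\theta X}\,\big(\theta\psi'(\theta)-\psi(\theta)\big)=\mathsf Ee^{\theta X}\int_0^\theta u\,\psi''(u)\,du.\tag{13}$$
Since $\psi''\le K^2$, we have $\mathsf C(\Lambda)\le K^2\mathsf F(\Lambda)/2$. Lemma 1, time sharing and continuity of $\rho$ give the upper bound.

For the lower bound, fix finite-valued test channels and a $t$ with $\kappa(t)>0$. Let $\Lambda_i$ be the measure that Lemma 5 assigns to agent $i$. Replace $U_1,\dots,U_M$ in turn by conditionally independent outputs $Z_{\Lambda_1},\dots,Z_{\Lambda_M}$.

At each step, condition on the other $M-1$ outputs. The conditional law of $X$ is supported on $[-K,K]$, and the remaining channel is unchanged. By Lemma 5, the step does not increase the mean-squared error. Hence $\Lambda=\sum_i\Lambda_i$ satisfies $\mathsf D(Z_\Lambda)\le\mathsf D(\mathbf U)$.

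Lemma 7, applied after centering $X$, gives $\mathsf F(\Lambda)\ge\rho(\mathsf D(\mathbf U))$. Therefore
$$\sum_i\mathsf E\,(G_{i,t}*\phi_t)(X)\ge\kappa(t)^+\rho(\mathsf D(\mathbf U)),$$
where the case $\kappa(t)\le0$ is trivial. Integrating with (8) and applying Lemma 3,
$$L(D)\ge\frac{\rho(D)}2\int_0^{\sigma^2}\kappa(t)^+\,dt.$$
Finally, $\kappa(t)^+\ge1-\min\{1,K^2/t\}-\min\{1,K^2/(\sigma^2-t)\}$. Each minimum has integral at most $K^2(1+\log^+(\sigma^2/K^2))$. ∎

## IV. Applications

By (3) and Theorem 1, the ratio $\rho/\rho_0$ compares optimal coding with Gaussian test channels under strong noise.

### A. Heavy-Tailed Sources

**Corollary 1.** *If $\mathsf Ee^{\theta X}=\infty$ for all $\theta\ne0$, then $\rho_b=\rho_0$ for every $b$.*

Indeed, any nonzero atom makes $\mathsf F$ infinite. For squared error, $\rho_0$ is the lower convex envelope of the inverse of $s\mapsto\mathsf{mmse}(X|\sqrt sX+\mathcal N(0,1))$. The limit is therefore explicit for sources such as Student's $t$ with finite variance.

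### B. Light-Tailed Sources at Low Rates

**Proposition 1 (Slope at Zero Rate).** *Let $d$ be squared error and $\mathsf EX=0$. Suppose that the set on which $\psi(\theta)=\log\mathsf Ee^{\theta X}$ is finite is open. Let $\beta\in[\sigma_X^2,\infty]$ be the supremum of $\psi'(\theta)/\theta$ on this set. Then*
$$\frac1{2\beta^2}\le\lim_{D\uparrow\sigma_X^2}\frac{\rho(D)}{\sigma_X^2-D}\le\frac1{\beta^2},\qquad\lim_{D\uparrow\sigma_X^2}\frac{\rho(D)}{\rho_0(D)}\le\frac{\sigma_X^2}{\beta}.\tag{14}$$
*If $\psi''\le\sigma_X^2$ on $\mathbb R$, the second limit equals one.*

*Proof.* Put $V(\Lambda)=\mathsf{Var}(\mathsf E[X|Z_\Lambda])$. By (5), the first limit equals $\inf_\Lambda\mathsf F(\Lambda)/V(\Lambda)$. The same holds for $\rho_0$ with $\Lambda=s\delta_0$.

Take $\Lambda=\epsilon\delta_\theta$. Estimate $X$ by $\psi'(\theta)$ when the count is one, and by zero otherwise. As $\epsilon\to0$, dominated convergence gives
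$$V(\Lambda)\ge(1+o(1))\,\mathsf F(\Lambda)\,\big(\psi'(\theta)/\theta\big)^2.$$
This proves the bound $1/\beta^2$.

If $\beta<\infty$, then $\psi$ cannot blow up at a finite point, so $0\le\psi(\theta)\le\beta\theta^2/2$ on $\mathbb R$. The variational formula for relative entropy gives $V(\Lambda)\le2\beta I(X;Z_\Lambda)$. Bounding the information of each atom as in Lemma 1 gives $I(X;Z_\Lambda)\le\mathsf C(\Lambda)$. By (13), $\mathsf C(\Lambda)\le\beta\mathsf F(\Lambda)$, which proves the bound $1/(2\beta^2)$.

For $s\delta_0$ we have $\mathsf C=s\sigma_X^2/2$, so $V\le\beta\sigma_X^2s$. This proves the second part of (14) when $\beta<\infty$. When $\beta=\infty$, use instead $V(s\delta_0)\le s\,\mathsf EX^4$, which follows from $\frac{d}{ds}V(s\delta_0)=\mathsf E\,\mathsf{Var}(X|Z_{s\delta_0})^2$ [18].

If $\psi''\le\sigma_X^2$, then $\beta=\sigma_X^2$ and $\mathsf C\le\sigma_X^2\mathsf F/2$, so $V\le\sigma_X^4\mathsf F$. Together with $\rho_0(D)\le1/D-1/\sigma_X^2$, this proves the last claim. ∎

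Among the sources in Proposition 1, nonzero skewness or positive excess kurtosis implies $\beta>\sigma_X^2$, so Gaussian test channels are suboptimal at low rates. For Laplace and exponential sources, $\beta=\infty$ and the ratio tends to zero. For uniform and equiprobable binary sources, it tends to one.

### C. The Exponential Source

**Proposition 2 (A Gain at Every Distortion).** *Let $X$ be exponential with mean one and let $d$ be squared error. Then $\rho_b(D)<\rho_0(D)$ for all $b>0$ and $0<D<1$.*

*Proof.* The function $\rho_0$ is the convex envelope of a continuous function on $(0,1]$ that diverges at zero. Hence $\rho_0(D)$ is attained by mixing at most two measures $s\delta_0$, and one with positive weight has $s>0$. It suffices to improve that component.

Let $Z=Z_{s\delta_0}$, $\mu(z)=\mathsf E[X|Z=z]$ and $v(z)=\mathsf{Var}(X|Z=z)=\mu'(z)$. The posterior is $\mathcal N((z-1)/s,1/s)$ restricted to $(0,\infty)$. By Sampford's inequalities for the truncated normal law [19], $v\le1/s$ and $v$ is strictly increasing. For $0<\theta<\min\{1,b\}$, it follows that
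$$\gamma:=\theta^{-2}\,\mathsf E\big[e^{\theta X}(\mu(Z+\theta)-\mu(Z))^2\big]>\mathsf E[e^{\theta X}v(Z)^2]\ge\mathsf Ee^{\theta X}\;\mathsf Ev(Z)^2.$$
The last step holds because $e^{\theta x}$ and $\mathsf E[v(Z)^2|X=x]$ both increase with $x$.

Choose $c$ with $\mathsf Ee^{\theta X}<c<\gamma/\mathsf Ev(Z)^2$, and take $\Lambda=(s-c\epsilon)\delta_0+\epsilon\delta_\theta$. Then $\mathsf F(\Lambda)<s$. Weakening the Gaussian atom raises the error by $c\epsilon\,\mathsf Ev(Z)^2+o(\epsilon)$ [18].

Now shift the argument of the conditional mean by $\theta$ whenever the Poisson count equals one. Note that $\mu(z+\theta)$ is the mean of the posterior tilted by $e^{\theta x}$. By dominated convergence, the shift therefore lowers the error by $\epsilon\gamma+o(\epsilon)$. For small $\epsilon$, both $\mathsf F$ and the distortion decrease. ∎

### D. Sparse Sources

**Proposition 3 (Closed Form in the Sparse Limit).** *Let $X$ be Bernoulli$(p)$, let $d$ be squared error, and let $D=\zeta\sigma_X^2$ with $\zeta\in(0,1)$ fixed. As $p\to0$,*
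$$\rho(D)\sim p\log^2\frac1p\,\log\frac1\zeta,\qquad\rho_0(D)\sim2(1-\zeta)\log\frac1p.$$

*Proof.* Write $\ell=\log(1/p)$. For a channel with likelihood ratio $\mathcal L$ between inputs $1$ and $0$, the normalized error is
$$\frac{\mathsf{mmse}}{\sigma_X^2}=\mathsf E\Big[\frac1{1-p+p\mathcal L}\,\Big|\,X=1\Big].$$
For $s\delta_0$, we have $\log\mathcal L\sim\mathcal N(s/2,s)$ given $X=1$. The normalized error tends to one if $s\le(2-\epsilon)\ell$ and to zero if $s\ge(2+\epsilon)\ell$. Taking the convex envelope gives the formula for $\rho_0$.

Next take one atom at $\theta=\ell+\sqrt\ell$, whose count has mean $\lambda$ when $X=1$. Then $\mathsf F\sim\lambda p\ell^2$, and the normalized error tends to $e^{-\lambda}$.

Conversely, let $\mathsf F(\Lambda)=\lambda p\ell^2$ with $\lambda$ bounded, and split $\Lambda$ at $\theta_0=(1-\epsilon)\ell$. Given $X=1$, all counts from atoms above $\theta_0$ vanish with probability at least $e^{-\lambda/(1-\epsilon)^2}$. On that event their likelihood ratio is at most one.

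For the remaining part $\Lambda'$, the relative entropy between the outputs under inputs $1$ and $0$ is
$$\int_0^1xj_{\Lambda'}(x)\,dx\le\frac{e^{\theta_0}\mathsf F(\Lambda)}{1-p}=O(p^\epsilon\ell^2).$$
Its likelihood ratio therefore tends to one in probability. The normalized error is thus at least $e^{-\lambda/(1-\epsilon)^2}-o(1)$. This holds uniformly for bounded $\lambda$, and hence for all $\lambda$, since the exponential vanishes at infinity. The bound is convex in $\lambda$, so it survives time sharing. Let $\epsilon\to0$. ∎

Because Theorem 2 is uniform in the source, this has a consequence at fixed noise. Translate the source so that $K=1/2$. The left side of (12) is then positive for $\sigma^2\ge2$. For every such $\sigma$,
$$R_\infty(\zeta\sigma_X^2)=\Theta\big(p\log^2(1/p)\big)\qquad\text{as }p\to0.$$
The optimal sum rate tends to zero, while by (3) the sum rate of Gaussian test channels tends to infinity.

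### E. Hamming Distortion

**Proposition 4.** *For an equiprobable source on $\{-1,1\}$ under Hamming distortion,*
$$\limsup_{D\uparrow1/2}\frac{\rho(D)}{\rho_0(D)}\le\frac e\pi.$$

*Proof.* The measure $s\delta_0$ gives error probability $\mathsf P(\mathcal N(0,1)>\sqrt s)$, which is convex in $s$. Hence $\rho_0(D)\sim2\pi(1/2-D)^2$.

Now use one count of mean $e^{\theta X}/2$ with $\theta\downarrow0$, and decide $X=1$ when the count is positive. The error probability is $D=1/2-\theta/(2\sqrt e)+O(\theta^2)$. The cost is $\mathsf F=\frac12\theta^2\cosh\theta\sim2e(1/2-D)^2$. ∎

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\mathbf C=(C_1,\dots,C_M)$ be the messages of a code of length $n$ and distortion $D_n$. Given $X^n$, the messages are independent, and so are the samples $Y_{ik}$. Thus
$$\sum_iH(C_i)\ge I(X^n;\mathbf C)+\sum_iI(Y_i^n;C_i|X^n)\ge nR_X(D_n)+\sum_k\sum_iI(Y_{ik};C_i|X^n).$$
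Fix $k$ and condition on the source letters other than $X_k$. The maps $Y_{ik}\mapsto C_i$ are then finite-valued test channels. The conditional distortion at time $k$ is at least the corresponding $\mathsf D(\mathbf C)$. By the hypothesis and Jensen's inequality, the double sum is at least $n\chi(D_n)$. Monotonicity and continuity at $D$ complete the proof. ∎

*Proof of Lemma 4.* Put $\tau=\sigma^2-t$. By Cauchy–Schwarz,
$$\frac{q_u'(y)^2}{q_u(y)}\le\int f_u(y+z)\frac{z^2}{\tau^2}\phi_\tau(z)\,dz.$$
Summing over $u$ gives $G_t\le1/\tau$. For $t<t'$, Cauchy–Schwarz also gives $G_t\le G_{t'}*\phi_{t'-t}$, which proves monotonicity.

Since $\partial_tq_u=-q_u''/2$,
$$\frac{d}{dt}\sum_u\big((q_u\log q_u)*\phi_t\big)(x)=\frac12(G_t*\phi_t)(x).$$
By bounded martingale convergence, the sum tends to $-H(U|X=x)$ as $t\downarrow0$ and to $-H(U|Y,X=x)$ as $t\uparrow\sigma^2$. This proves (8). ∎

## Appendix B: Convergence of Distortions

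For a compact interval $\mathcal I$, put $\mathsf D_{\mathcal I}(Z)=\inf_g\mathsf E[d(X,g(Z));X\in\mathcal I]$.

For centered $X$, call $[a,a']$ *inner* if $a<0<a'$, $\mathsf P(X\le a)>0$ and $\mathsf P(X\ge a')>0$. Choose increasing inner intervals $\mathcal I_k\subset[-k,k]$ with $\mathsf P(X\in[-k,k]\setminus\mathcal I_k)\le k^{-3}$. Then, uniformly over all observations $Z$,
$$\mathsf D_{\mathcal I_k}(Z)\le\mathsf D(Z)\le\mathsf D_{\mathcal I_k}(Z)+\epsilon_k,\qquad\epsilon_k\to0.\tag{15}$$
This is immediate for bounded $d$. For powers, restrict $g$ to $\mathcal I_k$ and take $\epsilon_k=\mathsf E[(|X|+k)^r;X\notin\mathcal I_k]$.

For a fixed inner interval $\mathcal I=[a,a']$ and all large $k$, every convex $g\ge0$ satisfies
$$\max_{\mathcal I}g\le C_{\mathcal I}\,\mathsf E[g(X);X\in\mathcal I_k].\tag{16}$$
Indeed, Markov's inequality gives points $x_-\le a$ and $x_+\ge a'$ at which $g$ obeys such a bound, and convexity extends it between them.

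Take inputs $x_l$ and a probability vector $(\alpha_l)$, and write $\bar x=\sum_l\alpha_lx_l$. The *Hellinger transform* of a channel $Q$ is $\mathcal H=\int\prod_l(dQ_{x_l})^{\alpha_l}$. For the family (4),
$$-\log\mathcal H=\sum_l\alpha_lA_\Lambda(x_l)-A_\Lambda(\bar x)=:\mathcal E(\Lambda).$$

We use the following classical theorem [14, Chs. 2–3]. On a finite input set, if the Hellinger transforms of a sequence of channels converge pointwise to that of a channel $Q$, then the channels converge to $Q$ in Le Cam distance. In particular, Bayes risks for bounded losses converge.

**Lemma 6 (Convergence of Distortions).** *Let $\mathcal I\ni0$ be a compact interval. Let $\Lambda_k\to\Lambda$ vaguely, with $\sup_k\max_{\mathcal I}j_{\Lambda_k}<\infty$. Let $Z_k$ be outputs of channels satisfying $-\log\mathcal H=\mathcal E(\Lambda_k)+o(1)$, uniformly over inputs in $\mathcal I$ and weights. Then $\mathsf D_{\mathcal I}(Z_k)\to\mathsf D_{\mathcal I}(Z_\Lambda)$ for every source law.*

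*Proof.* The integrand defining $A_\Lambda(x)$ is continuous in $\theta$ and is $o(1+e^{\theta x})$ as $|\theta|\to\infty$. The integrals of $1+e^{\theta x}$ against $\Lambda_k$ are bounded. Hence $A_{\Lambda_k}\to A_\Lambda$ on $\mathcal I$, and the Hellinger transforms converge.

For two inputs at distance $h$ with equal weights, $\mathcal E(\Lambda_k)=O(h^2)$. Their output laws are therefore within $O(h)+o(1)$ in total variation, and the same holds for the limit channel. We may thus round the input to a finite grid and average the loss over each cell, at an arbitrarily small cost. For power distortions, reconstructions may also be restricted to a finite grid in $\mathcal I$. The theorem quoted above now applies. ∎

**Lemma 7 (Finitely Many Atoms Suffice).** *Let $\mathsf EX=0$, and let $\Lambda$ be a finite measure on $\{|\theta|\le b\}$ with $\mathsf F(\Lambda)<\infty$. There are finitely supported $\Lambda_k$ with $\mathsf F(\Lambda_k)\le\mathsf F(\Lambda)$ and $\mathsf D(Z_{\Lambda_k})\to\mathsf D(Z_\Lambda)$. Their nonzero atoms satisfy $|\theta|<b$ and $\mathsf E|X|e^{\theta X}<\infty$.*

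*Proof.* Delete the mass outside $[-k,k]$. Move each remaining $\theta\ne0$ to the nearest multiple of $1/k$ that is strictly closer to zero. Since $\mathsf EX=0$, this does not increase $\mathsf Ee^{\theta X}$. Each nonzero atom lies strictly between zero and a point with a finite exponential moment, which gives the moment condition. Convergence follows from (16), Lemma 6 and (15). ∎

## Appendix C: Proof of Lemma 2

Center $X$, and put
$$T=\sigma^{-2},\qquad\eta=\sigma^{-1/2},\qquad c(x)=2T\sum_iI(Y_i;U_i|X=x).$$
Fix an inner interval $\mathcal I=[a,a']$. Choose $K$ so that $[-K,a]$ and $[a',K]$ both have positive probability. Since $\mathsf Ec(X)\to F^*$, these intervals contain points $x_-$ and $x_+$, depending on $\sigma$, with $c(x_\pm)=O(1)$. Let $\mathcal I'=[x_-,x_+]$. Implied constants depend only on $\mathcal I$, $K$, $F^*$ and the source, and $\sigma$ is taken large.

**Step 1: the cost of one symbol.** A *symbol* is a pair $(i,u)$ of positive probability, represented by $f(y)=\mathsf P(U_i=u|Y_i=y)$. Put
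$$\nu_f(d\theta)=f(\sigma^2\theta)\phi_T(\theta)\,d\theta,\qquad P(x)=\int e^{\theta x}\nu_f(d\theta).$$
Given $X=x$, the symbol has probability $p(x)=e^{-Tx^2/2}P(x)$. Given also that it occurs, $TY_i$ has law $e^{\theta x}\nu_f(d\theta)/P(x)$. Let $\mu(x)$ and $v(x)$ be the mean and variance of this law. With $\ell=\log p$,
$$\ell'=\mu-Tx,\qquad\ell''=v-T,\qquad P''/P=\mu^2+v.$$

Let $c_f(x)$ be $2Tp(x)$ times the relative entropy of this law from $\mathcal N(Tx,T)$. Then $\sum_fc_f=c$. The Gaussian maximum entropy bound and $\log z\le2(\sqrt z-1)$ give
$$\frac{c_f}{p}\ge(\ell')^2+v-T-T\log\frac vT\ge(\ell')^2+(\sqrt v-\sqrt T)^2.\tag{17}$$
Apply the triangle inequality to the vectors $(\mu,\sqrt v)$ and $(Tx,\sqrt T)$. On $\mathcal I'$ this yields
$$\sqrt{P''}\le e^{TK^2/4}\sqrt{c_f}+\sqrt{2TP}.\tag{18}$$

Call the symbol *small* if $P''\le\eta^2P$ throughout $\mathcal I'$, and *large* otherwise.

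**Step 2: large symbols.** The function $P''$ is convex, so $S_f=\max_{\mathcal I'}P''$ is attained at $x_-$ or $x_+$. Cauchy–Schwarz gives $|(\sqrt P)'|\le\frac12\sqrt{P''}$. For a large symbol, $\sqrt P\le\sqrt{S_f}/\eta$ at some point of $\mathcal I'$. Therefore
$$\max_{\mathcal I'}\sqrt P\le(\eta^{-1}+K)\sqrt{S_f}.$$
Insert this in (18) at the maximizing endpoint. Since $\sqrt T/\eta=\eta\to0$, the last term can be absorbed, and $S_f\le2(c_f(x_-)+c_f(x_+))$. Hence
$$\sum_{\rm large}S_f=O(1),\qquad T\sum_{\rm large}\max_{\mathcal I'}P=O(\eta^2).\tag{19}$$
Minkowski's inequality, applied to (18) and combined with (19), gives
$$\sum_{\rm large}P''(x)\le\sum_{\rm large}c_f(x)+O(\eta),\qquad x\in\mathcal I'.\tag{20}$$

**Step 3: small symbols.** For a small symbol, $|\ell'|\le2\eta$ and $v\le\eta^2$ on $\mathcal I'$. In particular, $p(x)=p(0)(1+O(\eta))$.

Take $t=\sigma^2/2$ and $q=f*\phi_t$. Under the probability density $q(y)\phi_t(y-x)/p(x)$, differentiation in $x$ shows that

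- $\ell'(x)$ is the mean of $q'/q$;
- $\ell''(x)$ is the covariance of $q'/q$ and $y/t$;
- the variance of $y/t$ is $\ell''+1/t=v+T\le2\eta^2$.

Let $\gamma_f(x)$ be the second moment of $q'/q$ under this density. Then
$$(\ell')^2\le\gamma_f,\qquad(\ell'')^2\le2\eta^2\gamma_f.\tag{21}$$

Summing over all symbols gives $\sum_fp\,\gamma_f=\sum_iG_{i,t}*\phi_t$, which is at most $2c$ by Lemma 4. By (9), this sum becomes convex when multiplied by $e^{x^2/2t}$. It is $O(1)$ at $x_\pm$, and hence throughout $\mathcal I'$. With $\Delta_f^2=\int_{\mathcal I'}\gamma_f$, we obtain
$$\sum_{\rm small}p(0)\Delta_f^2=O(1).\tag{22}$$

By (21), the oscillation of $\ell'$ on $\mathcal I'$ is $O(\eta\Delta_f)$, and $\max_{\mathcal I'}|\ell'|=O(\Delta_f)$. Define $s=\sum_{\rm small}p(0)\ell'(0)^2$. Then $s=O(1)$, and (17) and (22) give
$$s=\sum_{\rm small}p(x)\ell'(x)^2+O(\eta)\le\sum_{\rm small}c_f(x)+O(\eta),\qquad x\in\mathcal I'.\tag{23}$$

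Now set
$$\Lambda_\sigma=s\delta_0+\theta^2\sum_{\rm large}\nu_f.$$
Then $j_{\Lambda_\sigma}=s+\sum_{\rm large}P''$. By (19), (20) and (23),
$$j_{\Lambda_\sigma}=O(1)\quad\text{and}\quad j_{\Lambda_\sigma}\le c+O(\eta)\qquad\text{on }\mathcal I.\tag{24}$$

**Step 4: the Hellinger transform.** Let $\tilde U_i$ consist of $U_i$ and, when that symbol is large, also of $TY_i$. These outputs are conditionally independent given $X$, and $\mathsf D_{\mathcal I}(\tilde{\mathbf U})\le\mathsf D(\mathbf U)$.

Fix inputs $x_l\in\mathcal I$ and weights $\alpha_l$, and let $\mathsf{Var}_\alpha$ denote variance under these weights. For a positive function $g$ of $x$, write
$$\mathsf B[g]=\sum_l\alpha_lg(x_l)-\prod_lg(x_l)^{\alpha_l}.$$
If $\mathcal H_i$ is the Hellinger transform of $\tilde U_i$, then
$$\sum_i(1-\mathcal H_i)=\sum_{\rm small}\mathsf B[p]+\sum_{\rm large}\int\mathsf B\big[e^{\theta x-Tx^2/2}\big]\,\nu_f(d\theta).$$
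For a small symbol, Taylor's formula and Step 3 give
$$\mathsf B[p]=\tfrac12p(0)(1+O(\eta))\mathsf{Var}_\alpha(\ell)=\tfrac12p(0)\ell'(0)^2\,\mathsf{Var}_\alpha(x)+O\big(\eta\,p(0)\Delta_f^2\big).$$
By (19), deleting the factor $e^{-Tx^2/2}$ changes the sum over large symbols by $O(\eta^2)$. Using (22), we obtain
$$\sum_i(1-\mathcal H_i)=\mathcal E(\Lambda_\sigma)+O(\eta).$$

Since $\tilde U_i$ is generated from $Y_i$, data processing gives $\mathcal H_i\ge e^{-T\mathsf{Var}_\alpha(x)/2}$. Thus $0\le1-\mathcal H_i=O(T)$ for every agent. Also $\mathcal E(\Lambda_\sigma)=O(1)$ by (24). The transform of $\tilde{\mathbf U}$ therefore satisfies
$$-\log\prod_i\mathcal H_i=\mathcal E(\Lambda_\sigma)+O(\eta),\tag{25}$$
uniformly over inputs in $\mathcal I$ and weights.

**Step 5: the limit on $\mathcal I$.** The total masses $j_{\Lambda_\sigma}(0)$ are bounded, so a subsequence of $\Lambda_\sigma$ converges vaguely to a finite measure $\Lambda^{\mathcal I}$. Fatou's lemma with (24), and Lemma 6 with (25), give
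$$\mathsf E[j_{\Lambda^{\mathcal I}}(X);X\in\mathcal I]\le F^*,\qquad\mathsf D_{\mathcal I}(Z_{\Lambda^{\mathcal I}})\le D^*.\tag{26}$$

The sum of $\nu_f$ over all symbols is $M\phi_T(\theta)\,d\theta$. If $b<b'<B<\infty$, it follows that
$$\Lambda_\sigma\{b'<|\theta|<B\}\le2B^2Me^{-b'^2\sigma^2/2}\to0.$$
Thus $\Lambda^{\mathcal I}$ is supported on $\{|\theta|\le b\}$.

**Step 6: removing the interval.** Apply (26) to the intervals $\mathcal I_k$. By (16), the functions $j_{\Lambda^{\mathcal I_k}}$ are bounded on each fixed inner interval for large $k$. A subsequence of the measures therefore converges vaguely to a finite measure $\Lambda$ on $\{|\theta|\le b\}$.

Fatou's lemma gives $\mathsf F(\Lambda)\le F^*$. Since $\mathsf D_{\mathcal I_l}\le\mathsf D_{\mathcal I_k}$ for $l\le k$, Lemma 6 gives $\mathsf D_{\mathcal I_l}(Z_\Lambda)\le D^*$ for each $l$. By (15), $\mathsf D(Z_\Lambda)\le D^*$. Lemma 7 now supplies the required finitely supported measure. ∎

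## References

[1] A. Atalik, A. Köse, and M. Gastpar, "Differential entropy of the conditional expectation under additive Gaussian noise," arXiv:2106.04677.

[2] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515.

[5] A. Atalik, A. Köse, and M. Gastpar, "The price of distributed: Rate loss in the CEO problem," arXiv:2202.01489.

[6] H. Viswanathan and T. Berger, "The quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822.

[8] A. Vempaty and L. R. Varshney, "The non-regular CEO problem," arXiv:1408.0573.

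[9] D. Seo and L. R. Varshney, "The CEO problem with $r$th power of difference and logarithmic distortions," arXiv:1812.00903.

[10] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. dissertation, Cornell University, 1978.

[12] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *Proc. IEEE ISIT*, 2021.

[14] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, 2000.

[15] A. Janssen, H. Milbrodt, and H. Strasser, *Infinitely Divisible Statistical Experiments*, Springer, 1985.

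[16] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

[17] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[18] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.
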